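# Near-Optimal Hardness of Soft-Margin Tropical SVMs via Monotone Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Allamigeon, Boïté, Gaubert and Molfessis recently reduced the training of tropical support vector machines on separable data to mean-payoff games, and asked for an analogue of slack variables. We show that a few outliers destroy this tractability. Fix a small $\varepsilon>0$ and consider $n$ points of $\{0,1\}^d$ in two classes, with $d\le n$ and repetitions allowed. It is NP-hard to tell whether deleting $n^{\varepsilon}$ points makes the data separable, or whether every tropical hyperplane misclassifies at least $n^{1-\varepsilon}$ points. Both the number of outliers and the total slack are NP-hard to approximate within $d^{1-\varepsilon}$, whereas separability tests approximate the number of outliers within $2d$. The same error gap holds for classical halfspaces on rational data. Finally, for overlapping classes, we find the sharp bounds that the spectral radius places on the distance to separability, and prove that distinguishing the two extremes is NP-hard.

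## 1 Introduction

Training data are rarely separable. Classical Support Vector Machines (SVMs) cope by charging a penalty to each point that violates the margin, and the resulting problem remains convex. This paper asks whether tropical SVMs admit an equally efficient relaxation.

**Motivation: Beyond Separable Data.** A tropical hyperplane cuts $\mathbb R^d$ into $d$ sectors, which a classifier distributes among the classes. Allamigeon, Boïté, Gaubert and Molfessis [4] showed that, on separable data, a single Shapley operator yields both the best hyperplane and the best distribution of sectors. They identify sensitivity to outliers as the main limitation of their method, and propose slack variables as future work. They also interpret a positive spectral radius as the smallest perturbation that makes two classes separable. We examine both ways of handling overlap.

**Previous Work on Inseparable Data.** Tropical SVMs are due to Gärtner and Jaggi [10]. Tang, Wang and Yoshida [15] gave soft-margin linear programs for prescribed sectors. Akian, Gaubert, Qi and Saadi [2] reduced tropical regression, including a version with prescribed signs, to mean-payoff games, building on [1]. Strongly polynomial algorithms for these games have since been announced; see [17]. We know of no earlier inapproximability result stated for the tropical objectives below.

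For classical halfspaces, Arora et al. [6] and Amaldi and Kann [5] excluded ratios $2^{\log^{1-\varepsilon}n}$ for the number of errors, unless NP has quasi-polynomial algorithms. Feldman et al. [9] showed that it is NP-hard to distinguish error rate $\varepsilon$ from $1/2-\varepsilon$. That result is incomparable with ours, since it has stronger soundness but a constant noise rate. For the lightest satisfying input of a monotone circuit, the best NP-hardness factor we know of is $2^{\log^{1-o(1)}n}$ [3, 8]. Polynomial factors for the related target set selection problem were obtained under a planted dense subgraph conjecture [7].

**From Monotone Circuits to Machine Learning.** Umans [16] created polynomial gaps by encoding a witness as its neighbourhood in a disperser. His circuits accept monotone sets, but need not consist of monotone gates. Marx [14] created parameterized gaps for monotone circuits by taking a conjunction over hash functions. We use both ideas, together with self-composition as in [3]. The new step is to encode *every prefix* of the witness. Monotone gates can then rebuild the witness one bit at a time, while rolling fingerprints [12] keep competing candidates apart. The PCP theorem is not needed.

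**Contributions.**

1. We prove that $n^\varepsilon$ outliers cannot be distinguished from $n^{1-\varepsilon}$ in polynomial time unless P = NP, and deduce the same inapproximability for the total slack.
2. We approximate the number of outliers within $2d$ using separability tests, so the exponent of our lower bound is optimal.
3. We show that the spectral radius only confines the distance to separability to an interval, and that distinguishing its endpoints is NP-hard. This corrects the soft-margin interpretation in [4].
4. We transfer the error gap to classical halfspaces.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 gives the algorithm, Section 5 treats perturbations, and Section 6 treats classical SVMs. Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Tropical Classification Preliminaries

**Classifiers and Margins.** A *training set* $X$ is a list of $n$ labelled points of $\mathbb R^d$, with repetitions allowed, forming classes $X^1,\dots,X^K$. We write $\|x\|_H=\max_i x_i-\min_i x_i$ for the Hilbert seminorm, $R=\max_{x\in X}\|x\|_H$, and $e_i$ for the usual unit vectors.

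A *classifier* consists of an apex $a\in\mathbb R^d$ and a partition $I^1,\dots,I^K$ of $[d]$. Its scores, and its signed margin at $x\in X^k$, are

$$f_k(x)=\max_{i\in I^k}(x_i-a_i),\qquad \mu(x)=f_k(x)-\max_{\ell\ne k}f_\ell(x),$$

with $\max\emptyset=-\infty$. The point $x$ is an *error* if $\mu(x)\le0$. The data are *separable* if some classifier makes no error.

**Three Measures of Overlap.**

- $\operatorname{out}(X)$ is the least number of errors of a classifier.
- $\operatorname{slack}_\gamma(X)$ is the infimum, over classifiers, of the total slack $\sum_x\max(0,\gamma-\mu(x))$, for a target margin $\gamma>0$.
- $\delta(X)$ is the infimum of the $t$ such that moving each point by at most $t$ in Hilbert seminorm can make the data separable.

**Shapley Operators.** For a monotone, additively homogeneous map $T:\mathbb R^d\to\mathbb R^d$, we use the Collatz–Wielandt form of the spectral radius,

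$$\rho(T)=\inf_{a\in\mathbb R^d}\max_i\,(T(a)_i-a_i).$$

It satisfies

$$T(a)\ge\lambda+a\ \Longrightarrow\ \rho(T)\ge\lambda. \tag{1}$$

Indeed, given $b$, an index $i$ minimizing $b_i-a_i$ has $T(b)_i\ge T(a)_i+b_i-a_i\ge\lambda+b_i$.

**The Spectral Criterion.** For $K\ge2$ nonempty classes, the operator of [4] is the coordinatewise second-largest value $T=\max_2(T^1,\dots,T^K)$, where

$$T^k(a)_i=\max_{x\in X^k}\Big(x_i-\max_j\,(x_j-a_j)\Big). \tag{2}$$

We have $T^k(a)_i\le a_i$, with equality exactly when some $x\in X^k$ attains $\max_j(x_j-a_j)$ at $i$. Thus $T(a)<a$ in every coordinate exactly when no closed sector meets two classes. This gives the criterion of [4, Theorem 1(1)]: the data are separable if and only if $\rho(T)<0$. Testing this condition is a mean-payoff game.

## 3 Hardness of Soft-Margin Tropical SVMs

The spectral criterion recognizes data without outliers. We show that it already gives essentially the best approximation ratio available when outliers are present.

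**Main Theorem: The Price of Outliers.**

**Theorem 1** (Soft-Margin Hardness). *Fix $0<\varepsilon<1/2$.*

*(1) Outlier Gap: Consider two-class training sets of $n$ points in $\{0,1\}^d$, with $d\le n$ and at most three nonzero coordinates per point, given with a rational $\gamma\ge n^{-\varepsilon}$. It is NP-hard to distinguish the following cases.*

- *Some classifier has margin at least $\gamma$ on all but at most $n^\varepsilon$ points, and total slack at most $n^\varepsilon$.*
- *Every classifier makes at least $n^{1-\varepsilon}$ errors.*

*(2) Inapproximability: On such inputs, it is NP-hard to approximate either $\operatorname{out}(X)$ or $\operatorname{slack}_\gamma(X)$ within a factor $n^{1-\varepsilon}$, and hence within $d^{1-\varepsilon}$.*

*(3) Matching Algorithm: For any training set, with any number of classes, $O(n^2)$ separability tests suffice to find at most $2d\cdot\operatorname{out}(X)$ points whose deletion leaves separable data.*

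*Proof Sketch.* From a 3-CNF formula we build a monotone circuit whose inputs are the right vertices of an expander. A partial assignment is kept only if all its neighbours are switched on. A satisfying assignment and its prefixes need few inputs.

Conversely, by expansion, even a fairly heavy input keeps only polynomially many partial assignments. Some prime gives them distinct residues. The branch of the circuit for that prime stores them without collision, and rejects if the formula is unsatisfiable.

Composing the circuit with itself makes its size almost linear in its number of inputs. Each gate then contributes a few data points. If too few of these are errors, one vector is a tropical sum of correctly classified points from each class, which is impossible.

Appendix A gives the full proof.

**Consequences for the Spectral Approach.** In the first case of part (1), the data have $R=1$ and the inliers have margin at least $n^{-\varepsilon}$. The obstruction therefore comes neither from large numbers nor from exponentially small margins, and faster game solvers cannot remove it.

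**Limitations.** The theorem concerns the worst case in growing dimension, and its instances contain repeated points. It covers tropical hyperplanes in the given coordinates. It does not exclude guarantees under random noise, or for learners that use a larger feature space.

## 4 Algorithm and Approximation Guarantee

We use the standard method of deleting small obstructions, as in [5] for linear systems. The operator $T$ bounds their size.

**Lemma 2.** *Every inseparable training set contains an inseparable sublist of at most $2d$ points.*

*Proof.* Discard the empty classes; at least two classes remain. By (2), $T^k(a)_i\le T^k(a)_j+R$ for all $i,j,k$, so $\|T(a)\|_H\le R$. Brouwer's theorem, applied modulo constant vectors, gives $a$ and $\lambda$ with $T(a)=\lambda+a$. Inseparability gives $\lambda\ge\rho(T)\ge0$.

For each $i$, two classes therefore satisfy $T^k(a)_i\ge a_i$. From each of them, keep one point attaining the maximum in (2). The operator $T'$ of the kept points satisfies $T'(a)\ge a$. By (1), these points are inseparable. □

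**Algorithm 1** Outlier Removal for Tropical SVMs

1. Set $Y\leftarrow X$.
2. While $Y$ is inseparable:
   - Set $Z\leftarrow Y$. Scan its points once, dropping a point whenever $Z$ stays inseparable without it.
   - Set $Y\leftarrow Y\setminus Z$.
3. Return $Y$.

**Analysis.** There are at most $n$ rounds, each with $O(n)$ tests. Each deleted list $Z$ is minimally inseparable, so $|Z|\le2d$ by Lemma 2. These lists are disjoint, and every classifier makes an error in each. Hence at most $2d\cdot\operatorname{out}(X)$ points are deleted.

**Total Slack.** For $K\le d$, the ratio $n(1+R/\gamma)$ is easy to attain. On separable data, a maximum-margin classifier is within a factor $n$ of the optimum. On inseparable data, the optimum is at least $\gamma$, while $a=0$ with any nonempty parts costs at most $n(\gamma+R)$. So the exponent in Theorem 1(2) is also optimal for the slack.

## 5 Perturbations and the Spectral Radius

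Instead of deleting a few points, one may move all of them slightly. Since $T(a)\le a$, we have $\rho(T)=0$ on all inseparable data. The relevant operator is the *diagonal-free* variant $\hat T$ of [4, Appendix A], obtained by restricting the inner maximum in (2) to $j\ne i$. Write $\hat\rho=\rho(\hat T)$.

**Theorem 3** (Distance to Separability). *Consider inseparable data with $K$ nonempty classes, where $2\le K\le d$. Put $\bar\delta=(R+\hat\rho)/2$ if $K=2$, and $\bar\delta=R$ if $K\ge3$.*

*(1) Spectral Bounds: $0\le\hat\rho\le\delta(X)\le\bar\delta$.*

*(2) Optimality: Fix $K\ge2$ and a rational $r\in[0,1)$. Among data with $R=1$ and $\hat\rho=r$, it is NP-hard to distinguish $\delta(X)=\hat\rho$ from $\delta(X)=\bar\delta$.*

The proof is in Appendix B. Unless P = NP, no polynomial-time algorithm can always confine $\delta$ to a proper subinterval of $[\hat\rho,\bar\delta]$. Taking $r=0$ also excludes every multiplicative approximation of $\delta$.

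**A Small Example.** Let

$$X^1=X^2=\{(0,0,0),\,(1,1,0),\,(1,0,1),\,(0,1,1)\}.$$

Modulo constant vectors, this is the construction of Appendix B for a triangle and $r=0$. It has $\hat\rho=0$ and $\delta=1/2$. Taking $r=1/10$ in that construction gives $\hat\rho=1/10$ and $\delta=11/20$.

Thus [4, Theorem 1(3)] cannot be read as $\delta=\hat\rho$. The perturbation built in its proof brings the spectral radius down to zero, but data with $\hat\rho=0$ can still be far from separable.

## 6 Connection to Classical SVMs

The hard instances use only comparisons between maxima. Replacing maxima by sums, in the spirit of Maslov dequantization, loses a factor of two per gate. One small coefficient absorbs this loss.

**Corollary 4.** *Fix $0<\varepsilon<1/2$. Given a list of $n$ points of $\mathbb Q^d$ in two classes, with $d\le n$ and repetitions allowed, it is NP-hard to distinguish whether some affine hyperplane makes at most $n^\varepsilon$ errors, or every affine hyperplane makes at least $n^{1-\varepsilon}$.*

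Points on the hyperplane count as errors. The proof is in Appendix C. Counting errors is therefore hard in both geometries. They differ in the total slack, which is convex classically and hard to approximate tropically.

## 7 Discussion and Future Work

The approximability of the number of outliers is now determined up to a factor $d^\varepsilon$. For the distance to separability, the spectral radius and the data radius give bounds that cannot be uniformly improved in polynomial time, unless P = NP.

Two questions remain. Our inliers have margin $n^{-\varepsilon}$, and the best ratio for constant $R/\gamma$ is open. We also do not know whether $n^\varepsilon$ outliers make it hard to reach an error rate noticeably below $1/2$, which would combine Theorem 1 with the soundness of [9].

## A Proof of Theorem 1 (Soft-Margin Hardness)

A *monotone circuit* has AND and OR gates of fan-in two, and no negations. We identify an input $u\in\{0,1\}^M$ with the set $U$ of its ones. Apart from the NP-hardness of 3-SAT, we use one external result.

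**Lemma 5** (Guruswami, Umans and Vadhan [11, Theorem 1.3], with error $1/2$). *Fix $\alpha>0$. For all $2\le L\le N$ there is a bipartite graph with left vertex set $[N]$, right vertex set $[M]$ and left degree $D$, where*

$$D=O\big((\log N\log L)^{1+1/\alpha}\big),\qquad M\le D^2L^{1+\alpha},$$

*in which any $L$ left vertices together have at least $DL/2$ neighbours. The neighbours of a left vertex are computable in time polynomial in $\log N$.*

The next lemma is the core of the reduction.

**Lemma 6.** *Fix $0<\eta<1$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a constant-free monotone circuit $C$, with $M$ inputs and $S$ gates, and integers $A\le M^\eta$ and $M^{1-\eta}\le B\le M$, such that:*

- *if $\varphi$ is satisfiable, $C$ accepts a set of size at most $A$;*
- *otherwise, every set accepted by $C$ has size at least $B$.*

*Moreover, $S\le M^\beta$ for some $\beta$ depending only on $\eta$, and $M$ can be made larger than any prescribed constant.*

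*Proof.* **Parameters.** Add unused variables so that the number $m$ of variables is sufficiently large and at least the number of clauses. Put

$$\alpha=\eta/3,\qquad \kappa=\lceil(3+1/\alpha)/\alpha\rceil,\qquad B=m^\kappa .$$

Apply Lemma 5 with $N=2^{m+1}$ and $L=2B$, and put $A=mD$. Expansion gives $M\ge B$. For large $m$,

$$A\le m^{3+1/\alpha}\le B^\alpha\le M^\eta,\qquad M\le4D^2B^{1+\alpha}\le A^2B^{1+\alpha}\le B^{1+\eta}.$$

In particular $B\ge M^{1-\eta}$, and $M$ is polynomial in $m$.

For a binary word $w$ of length at most $m$, let $\langle w\rangle\in[N]$ be the integer with binary expansion $1w$. Appending a bit $b$ gives $\langle wb\rangle=2\langle w\rangle+b$. Let $\Gamma(w)\subseteq[M]$ be the neighbourhood of $\langle w\rangle$.

**Extending a prefix.** We allow constant gates for now. Encode a word $w$ of length $j$ by

$$\operatorname{enc}(w)=(1,w,\bar w)\in\{0,1\}^{1+2j},$$

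where the bar denotes bitwise complement. For $j<m$ and $b\in\{0,1\}$, we construct a monotone circuit $\operatorname{Ext}_{j,b}(y,u)$ such that

$$\operatorname{Ext}_{j,b}(0,u)=0,\qquad
\operatorname{Ext}_{j,b}(\operatorname{enc}(w),u)=
\begin{cases}\operatorname{enc}(wb)&\text{if }\Gamma(wb)\subseteq U,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

For each $i\in[M]$, the predicate $i\notin\Gamma(wb)$ has a Boolean circuit in $w$ that can be built in polynomial time. Pushing negations to the inputs turns it into a monotone circuit $G_i(w,\bar w)$. On input $y=(y^0,y',y'')$, compute

$$\operatorname{ok}=y^0\wedge\bigwedge_{i\in[M]}\big(G_i(y',y'')\vee u_i\big).$$

Output the conjunction of $\operatorname{ok}$ with each bit of $(1,y'b,y''\bar b)$. This circuit satisfies (3). On other values of $y$ we use only its monotonicity.

**The circuit.** Let $\mathcal P$ be the set of the first $(m+1)L^2$ primes. For each $p\in\mathcal P$, create registers $y_{j,s}\in\{0,1\}^{1+2j}$, indexed by $0\le j\le m$ and $s\in\mathbb Z/p\mathbb Z$. Set $y_{0,1}=1$, set the other $y_{0,s}$ to $0$, and define bitwise

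$$y_{j+1,s}=\bigvee_{(s',b)\,:\ 2s'+b\equiv s\ (\mathrm{mod}\ p)}\operatorname{Ext}_{j,b}(y_{j,s'},u). \tag{4}$$

Let $V(y)$ be the conjunction of $y^0$ with $\varphi$, reading positive literals from $y'$ and negative literals from $y''$. It is monotone, with $V(0)=0$ and $V(\operatorname{enc}(w))=\varphi(w)$. Define

$$C_p=\bigvee_sV(y_{m,s}),\qquad C=\bigwedge_{p\in\mathcal P}C_p .$$

The primes in $\mathcal P$ are polynomially bounded in $m$, so $C$ can be built in polynomial time.

**Satisfiable case.** Let $w$ satisfy $\varphi$. Let $U$ be the union of the sets $\Gamma(w')$ over the nonempty prefixes $w'$ of $w$, so that $|U|\le A$.

Fix any $p$. By (3), (4) and monotonicity, induction on $j$ gives $y_{j,\langle w'\rangle}\ge\operatorname{enc}(w')$ for the prefix $w'$ of length $j$. Hence $C_p$ accepts $U$. This holds for every $p$, so $C$ accepts $U$.

**Unsatisfiable case.** Suppose $|U|<B$. Fewer than $L$ words satisfy $\Gamma(w)\subseteq U$, because any $L$ words have at least $DL/2\ge B$ neighbours.

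Let $W$ be the set of words of length at most $m$ all of whose nonempty prefixes $w'$ satisfy $\Gamma(w')\subseteq U$. Counting the empty word, $|W|\le L$. The product of the numbers $|\langle w\rangle-\langle w'\rangle|$, over unordered pairs of distinct words in $W$, is a positive integer below $2^{(m+1)L^2}$. It has fewer than $|\mathcal P|$ prime divisors. So for some $p\in\mathcal P$, the words of $W$ have distinct residues modulo $p$.

For this prime we claim that

$$y_{j,s}=\begin{cases}\operatorname{enc}(w)&\text{if some }w\in W\text{ of length }j\text{ has }\langle w\rangle\equiv s,\\0&\text{otherwise.}\end{cases}$$

This holds for $j=0$. If it holds for $j$, then by (3) the nonzero terms of (4) are exactly the encodings of the words of $W$ with length $j+1$ and residue $s$. There is at most one such word, which proves the claim.

Since $\varphi$ is unsatisfiable, every $V(y_{m,s})$ is $0$. Thus $C_p$, and therefore $C$, rejects $U$.

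**Removing constants.** Replace the constant $1$ by $\bigvee_iu_i$ and the constant $0$ by $\bigwedge_iu_i$. This changes nothing unless $U=\emptyset$ or $U=[M]$. The new circuit rejects $\emptyset$ and accepts $[M]$. As $M\ge B$ and the set used in the satisfiable case is nonempty, both conclusions persist.

Finally, $S$ is polynomial in $m$ and $m\le M$, which gives the last assertion. □

**Composition.** Fix an integer $t\ge1$ and take the complete $M$-ary tree of height $t$. Its $M^t$ leaves are inputs and have level $0$. Each vertex of level $\ell\ge1$ carries a copy of the gates of $C$, which reads the outputs of its $M$ children.

Call the leaves and gates *nodes*, and let $o$ be the output gate at the root. Let $h(g)$ be the length of a longest path from a leaf to the node $g$. Then $0\le h(g)<\Delta$, where $\Delta=tS+1$.

**The training set.** Give each node one or two *requirements*, which are sets of nodes:

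- an OR gate $q\vee q'$ has the requirement $\{q,q'\}$;
- an AND gate $q\wedge q'$ has the requirements $\{q\}$ and $\{q'\}$;
- a leaf has the requirement $\{o\}$.

Each node $g$ has two coordinates $g^+,g^-$ and owns the following points.

| Class | Point |
|---|---|
| 1 | $e_{g^+}$ |
| 1 | $e_{g^-}+\sum_{q\in Q}e_{q^+}$, for each requirement $Q$ of $g$ |
| 2 | $e_{g^+}+e_{g^-}$ |

Each point owned by a node of level $\ell$ is repeated $B^\ell$ times. All points are Boolean with at most three ones, and $d\le n$. Since $B\le M$,

$$M^t\le n\le3M^t+4S\sum_{\ell=1}^tM^{t-\ell}B^\ell\le4\Delta M^t. \tag{5}$$

Put $\gamma=1/(4\Delta)$.

**Lemma 7.** *If $\varphi$ is satisfiable, some classifier has margin at least $\gamma$ on all but at most $A^t$ points, and total slack at most $A^t$.*

*Proof.* Starting at the root, recursively select at most $A$ children forming a set accepted by $C$. This yields a set $U$ of at most $A^t$ leaves that makes $o$ true. Evaluate the circuit on $U$, and put

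$$v(g)=\begin{cases}\Delta-h(g)&\text{if }g\text{ is true},\\-h(g)&\text{if }g\text{ is false.}\end{cases}$$

Every requirement $Q$ of a node $g\notin U$ contains some $q$ with $v(q)\ge v(g)+1$. For a true gate, take a true member of $Q$. For a false gate, take any member. For a false leaf, use $v(o)\ge1$ and $v(g)=0$.

Assign the coordinates $g^+$ to class 1 and the coordinates $g^-$ to class 2, and set

$$-a_{g^+}=2\gamma v(g),\qquad -a_{g^-}=2\gamma v(g)+\gamma.$$

Then $\|a\|_H\le(4\Delta-1)\gamma=1-\gamma$. So in $x-a$, every coordinate in the support of a Boolean point $x$ exceeds every coordinate outside the support by at least $\gamma$. Within a support, $g^-$ exceeds $g^+$ by $\gamma$, and $q^+$ exceeds $g^-$ by at least $\gamma$ whenever $v(q)\ge v(g)+1$.

All points therefore have margin at least $\gamma$, except possibly the points $e_{g^-}+e_{o^+}$ with $g\in U$. Each of these occurs once and has margin at least $-\|a\|_H\ge\gamma-1$. Its slack is at most $1$. □

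**Lemma 8.** *If $\varphi$ is unsatisfiable, every classifier makes at least $B^t$ errors.*

*Proof.* Fix a classifier, with any partition of the coordinates. Call a node *faulty* if it owns an error. Define the *active* nodes from the leaves upwards. A faulty node is active. A nonfaulty leaf is inactive. A nonfaulty gate applies its AND or OR to the activity of its predecessors.

We first show that $o$ is active. Suppose not, and let $F$ be the set of inactive nodes. Every $g\in F$ is nonfaulty and has a requirement $Q_g\subseteq F$; for a leaf, this uses $o\in F$. Consider

$$z=\sum_{g\in F}(e_{g^+}+e_{g^-}).$$

This vector is the coordinatewise maximum of the class-2 points owned by $F$. It is also the coordinatewise maximum of the class-1 points $e_{g^+}$ and $e_{g^-}+\sum_{q\in Q_g}e_{q^+}$, for $g\in F$. None of these points is an error. The scores commute with coordinatewise maxima, so $f_2(z)>f_1(z)$ and $f_1(z)>f_2(z)$, a contradiction.

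Next we show, by induction on $\ell$, that if the output of a tree vertex of level $\ell$ is active, then the nodes of its subtree own at least $B^\ell$ errors. An active leaf is faulty, which settles $\ell=0$.

Let $\ell\ge1$. If the copy of $C$ at this vertex contains a faulty gate, repetition gives $B^\ell$ errors. Otherwise $C$ accepts the set of children with active output. By Lemma 6 there are at least $B$ such children, and their disjoint subtrees own at least $B^{\ell-1}$ errors each.

Applying this at the root proves the lemma. □

*Proof of Theorem 1.* For part 1, apply Lemma 6 with $\eta=\varepsilon/2$, and fix $t\ge(\beta+1)/\eta$. Since $t$ is constant, the construction takes polynomial time. For large $M$ we have $4\Delta\le M^{\beta+1}\le M^{\eta t}$, so (5) gives $M^t\le n\le M^{(1+\eta)t}$. Consequently,

$$\gamma\ge n^{-\varepsilon},\qquad A^t\le M^{\eta t}\le n^\varepsilon,\qquad n^{1-\varepsilon}\le M^{(1+\eta)(1-2\eta)t}\le M^{(1-\eta)t}\le B^t.$$

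Lemmas 7 and 8 now give the two cases.

For part 2, use part 1 with $\varepsilon/4$. In the first case, both objectives are at most $n^{\varepsilon/4}$. In the second, both are at least $n^{1-\varepsilon/2}$, since each error has slack at least $\gamma$. The ratio exceeds $n^{1-\varepsilon}$.

Part 3 was proved in Section 4. □

**Remark.** The composed circuit has at most $n$ nodes. Its smallest accepted set has size at most $A^t$ or at least $B^t$, according to whether $\varphi$ is satisfiable. So, for every fixed $\varepsilon>0$, the lightest satisfying input of a monotone circuit of size $s$ is NP-hard to approximate within $s^{1-\varepsilon}$.

## B Proof of Theorem 3 (Distance to Separability)

Write $\xi(x)=\max(0,-\mu(x))$.

**Lemma 9.** *$\delta(X)$ is the infimum of $\max_x\xi(x)$ over the classifiers whose parts are all nonempty.*

*Proof.* A separating classifier has nonempty parts, and $\mu$ is 1-Lipschitz for $\|\cdot\|_H$. So a point must move by at least $\xi(x)$ to be classified correctly. Conversely, for $x\in X^k$, it suffices to raise the coordinates in $I^k$ by any amount exceeding $\xi(x)$. □

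*Proof of part 1.* Since $\hat T\ge T$, inseparability gives $\hat\rho\ge0$. For an apex $a$, put

$$\psi_i(x)=x_i-a_i-\max_{j\ne i}(x_j-a_j),\qquad\text{so that}\qquad\hat T^k(a)_i-a_i=\max_{x\in X^k}\psi_i(x).$$

If $x\in X^k$ and $i\notin I^k$, then $\psi_i(x)\le x_i-a_i-f_k(x)\le\xi(x)$. For each $i$, this applies to all classes but one. Hence $\hat T(a)\le\max_x\xi(x)+a$, and Lemma 9 gives $\hat\rho\le\delta$.

Taking $a=0$ and any nonempty parts gives $\delta\le R$.

Now let $K=2$ and $\lambda>\hat\rho$. Choose $a$ with $\hat T(a)\le\lambda+a$, and let $i$ minimize $a_i$. Then $\psi_i\ge-R$ on all the data. Also $\psi_i\le\lambda$ on one of the classes, say $X^2$.

Take $I^1=\{i\}$, give the other coordinates to class 2, and replace $a_i$ by $a_i-(R-\lambda)/2$. The margin becomes $\psi_i+(R-\lambda)/2$ on $X^1$, and the negative of this expression on $X^2$. In both cases it is at least $-(R+\lambda)/2$. Letting $\lambda\downarrow\hat\rho$ finishes the proof. □

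*Proof of part 2.* Deciding whether a hypergraph has a 2-colouring without monochromatic edges is NP-complete [13]. We may assume that there is an edge, that all edges have at least two vertices, and that no edge contains every vertex.

Take a disjoint copy of the hypergraph for each pair of classes, and let $[d]$ be the set of all their vertices. Then $d\ge K$. Let $\mathcal E^k$ consist of the edges in the copies whose pair contains $k$, and set

$$X^k=\{\mathbf 1_{E\cup\{v\}}:E\in\mathcal E^k,\ v\in[d]\}\ \cup\ \{re_v:v\in[d]\}.$$

The classes share points, so the data are inseparable, and $R=1$. At $a=0$, every indicator point has $\psi_i\le0$, while $\max_v\psi_i(re_v)=r$. Thus $\hat T(0)=r\mathbf 1$, and (1) gives $\hat\rho=r$.

*The hypergraph is 2-colourable.* Colour each copy with its two classes and take $a=0$. Each $I^k$ meets every edge of $\mathcal E^k$. So $\xi=0$ on the indicator points, and $\xi\le r$ on the others. Hence $\delta=r$.

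*It is not 2-colourable, and $K=2$.* Fix a classifier with nonempty parts, and let $v_k$ minimize $a$ on $I^k$. Some edge $E$ lies in one part, say $I^1$. Then

$$(f_1-f_2)(\mathbf 1_{E\cup\{v_1\}})=1+a_{v_2}-a_{v_1},\qquad(f_1-f_2)(re_{v_2})=-r+a_{v_2}-a_{v_1}.$$

One of these numbers has absolute value at least $(1+r)/2$. Both points belong to both classes, so $\delta\ge(1+r)/2=\bar\delta$.

*It is not 2-colourable, and $K\ge3$.* Fix a classifier with nonempty parts. Call a class $k$ *deficient* if $I^k$ misses an edge of $\mathcal E^k$. Two nondeficient classes would give a 2-colouring of their common copy. So at least $K-1\ge2$ classes are deficient.

Let $v$ minimize $a$ on $[d]$. Choose a deficient class $k$ with $v\notin I^k$, and an edge $E\in\mathcal E^k$ missed by $I^k$. At $x=\mathbf 1_{E\cup\{v\}}\in X^k$ we have $f_k(x)\le-a_v$, whereas the class owning $v$ scores at least $1-a_v$. Hence $\delta\ge1=\bar\delta$. □

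## C Proof of Corollary 4 (Classical Halfspaces)

Use the training set of Appendix A for $\varepsilon/2$, with two changes. First, replace each leaf's requirement point by $e_{g^-}+2^{-\Delta}e_{o^+}$. Second, for every point $x$, add $-x$ with the opposite label and the same owner. An affine classifier predicts class 1 where $\langle c,x\rangle+\theta>0$, and class 2 where this quantity is negative.

Suppose $\varphi$ is satisfiable, and take $U$ as in Lemma 7. Set $\theta=0$ and $c_{g^-}=-2c_{g^+}$, where

$$c_{g^+}=\begin{cases}4^{2\Delta-h(g)}&\text{if }g\text{ is true},\\4^{-h(g)}&\text{if }g\text{ is false.}\end{cases}$$

Each requirement of a gate $g$ contains some $q$ with $c_{q^+}\ge4c_{g^+}$. For a false leaf $g$, we have $2^{-\Delta}c_{o^+}>2=-c_{g^-}$. So the only possible errors are the requirement points of the leaves in $U$ and their negatives. There are at most $2A^t$ of these.

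Suppose $\varphi$ is unsatisfiable. Fix $(c,\theta)$, and define faulty and active nodes as in Lemma 8. If both $x$ and $-x$ are classified correctly, then $\langle c,x\rangle$ has the strict sign prescribed by the label of $x$. If $o$ were inactive, every inactive node $g$ would therefore satisfy

$$0<c_{g^+}<-c_{g^-}<\begin{cases}\sum_{q\in Q_g}c_{q^+}&\text{if }g\text{ is a gate},\\2^{-\Delta}c_{o^+}&\text{if }g\text{ is a leaf.}\end{cases}$$

Since $|Q_g|\le2$, induction on $h(g)$ gives $c_{g^+}<2^{h(g)-\Delta}c_{o^+}$. For $g=o$ this is a contradiction. So $o$ is active, and the counting argument of Lemma 8 gives at least $B^t$ errors.

The new list has $2n$ points, and the two cases have at most $2n^{\varepsilon/2}$ and at least $n^{1-\varepsilon/2}$ errors. For large $n$, these bounds are at most $(2n)^\varepsilon$ and at least $(2n)^{1-\varepsilon}$, respectively. □
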